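# The Worst-Case Cost of Warm Starts for SVMs Without Offset

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many iterations SMO solvers for support vector machines without offset need to reach a clipped duality gap $\varepsilon$ on a geometric grid of $m+1$ regularization parameters in $[\lambda,2\lambda]$. Let $n$ be the sample size, let $\lambda\le 1/(16n)$, and let $\mu:=\min\{m,\varepsilon^{-1/2}\}$ lie between a universal constant and $n$. We construct a normalized, strictly positive definite kernel that forces $\Omega(\mu/(\lambda\varepsilon))$ iterations. This holds for every selection of working sets of size at most two, and for every warm start that moves no dual variable further than the box constraint moves. Maximal gain selection with rescaling of the old solution attains this bound.

The other warm starts of Steinwart, Hush and Scovel can be slower, as we show for their one-coordinate solver, Gaussian kernels, $\lambda$ of order $1/n$, and suitable fine grids. Keeping the old solution can cost $\Omega(1/(\lambda\varepsilon^2))$ iterations, which is again sharp. Adjusting only the variables at the upper bound can cost $n^{1+c}$ iterations at fixed $\varepsilon$, for a small $c>0$, whereas rescaling costs $O(n)$.

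**Keywords:** support vector machines, decomposition algorithms, warm starts, lower bounds

## 1. Introduction

A support vector machine (SVM) is rarely trained for only one regularization parameter $\lambda$. Usually one runs through a grid of candidates and initializes each optimization with a transformation of the preceding solution, see, for example, DeCoste and Wagstaff (2000) and Chu et al. (2015). Steinwart et al. (2011) observed that dropping the offset allows more such transformations, and they proposed five of them, called W2 to W6. In their experiments these warm starts saved much of the training time. Their analysis, however, treats a single parameter. For accuracy $\varepsilon$ it gives an iteration bound with leading term $\lambda^{-2}\varepsilon^{-2}$, in which the initial point enters only through a logarithm.

Two later lines of work bear on the cost of an entire grid. First, for randomly chosen coordinates, the bound for one parameter has been improved to $O(n+1/(\lambda\varepsilon))$ up to a logarithm, where $n$ is the sample size, see Shalev-Shwartz and Zhang (2013) and Lacoste-Julien et al. (2013). Slow examples for one parameter are known for particular methods, see Saha et al. (2009) for bundle methods and Gladin and Ibodova (2026) for cyclic coordinate updates. Second, the exact solution path of Hastie et al. (2004) can have exponentially many pieces (Gärtner et al., 2012), but $O(\varepsilon^{-1/2})$ solutions approximate it, and this order is optimal for concavely parameterized problems, see Giesen et al. (2012) and the extensions in Ndiaye et al. (2019). Multiplying the two upper bounds suggests a total of order $1/(\lambda\varepsilon^{3/2})$. This product charges a full training run for every solution, however, and warm starts are meant to avoid exactly that. The lower bounds for paths count solutions, so they do not say how much work separates one solution from the next.

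The goal of this work is to determine how much warm starts can save in the worst case. We consider geometric grids of $m+1$ points in $[\lambda,2\lambda]$ and write $\mu:=\min\{m,\varepsilon^{-1/2}\}$. Our main result is that, for $\lambda\le1/(16n)$ and $\mu$ between a universal constant and $n$, the best possible guarantee over normalized, strictly positive definite kernels is

$$\Theta\Big(\frac{\min\{m,\varepsilon^{-1/2}\}}{\lambda\varepsilon}\Big)$$

iterations. The lower bound uses one training set for all solvers that optimize one or two variables exactly per iteration, even if they know the solution when choosing their working sets. It covers all warm starts that move no variable further than the box constraint moves, including W2 to W6. The upper bound is attained by maximal gain selection with the scaling warm starts W3 and W5. Thus, up to about $\varepsilon^{-1/2}$ grid points, these warm starts cannot improve the guarantee for cold starts by more than a constant factor, while further grid points are essentially free under scaling. To our knowledge, this is the first matching pair of bounds for warm-started decomposition algorithms with the hinge loss.

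We then show that the remaining warm starts do not share the guarantee of scaling. Both examples use the one-coordinate solver, a Gaussian kernel, a fine grid, and $\lambda$ of order $1/n$. For W2 the worst-case exponent of $1/\varepsilon$ is $2$ instead of $3/2$. For W4 and W6, which were fastest in the experiments of Steinwart et al. (2011), the cost at fixed $\varepsilon$ is not even linear in $n+1/\lambda$.

Section 2 fixes the algorithms and Section 3 proves the upper bounds. Section 4 contains the general lower bound, Section 5 treats W2, W4 and W6, and Section 6 concludes.

## 2. The Algorithms: Solvers and Warm Starts

We write $[t]_a^b:=\max\{a,\min\{b,t\}\}$. All constants hidden in $O$, $\Omega$ and $\Theta$ are universal. Let $(x_i,y_i)\in X\times\{-1,1\}$, $i=1,\dots,n$, be unweighted samples, and let $k$ be a strictly positive definite kernel that is normalized, that is, $k(x,x)=1$. We put $K_{il}:=y_iy_lk(x_i,x_l)$, $\|\alpha\|_K^2:=\langle\alpha,K\alpha\rangle$ and $e:=(1,\dots,1)$. For a regularization parameter $\lambda'$ and $C:=1/(2\lambda' n)$, the dual problem is to maximize

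$$W(\alpha):=\langle e,\alpha\rangle-\tfrac12\|\alpha\|_K^2,\qquad \alpha\in[0,C]^n .$$

We denote its optimal value by $W_C^*$ and the gradient by $g:=e-K\alpha$.

### 2.1 Solvers and Stopping Criterion

The clipped duality gap is

$$S_C(\alpha):=\sum_{i=1}^n\big(C[g_i]_0^2-\alpha_ig_i\big)=\|\alpha\|_K^2-\langle e,\alpha\rangle+C\sum_{i=1}^n[g_i]_0^2 .$$

Replacing $[g_i]_0^2$ by $\max\{0,g_i\}$ gives the ordinary duality gap $\mathrm{gap}_C(\alpha)$, which is at least $S_C(\alpha)$ and at least $W_C^*-W(\alpha)$. Given $\varepsilon\in(0,1]$, a solver *stops* as soon as

$$S_C(\alpha)\le\varepsilon nC. \tag{1}$$

This is criterion (9) of Steinwart et al. (2011). It implies

$$\|\alpha\|_K^2\le 2nC. \tag{2}$$

In each iteration, an *SMO solver* chooses one or two indices by an arbitrary rule and maximizes $W$ exactly over these variables within the box. Afterwards, a variable that has increased has $g_i\ge0$, and one that has decreased has $g_i\le0$. The *1D-SVM* chooses one index with maximal gain in $W$, breaking ties arbitrarily. We call a solver *greedy* if its gain is always at least that of the 1D-SVM at the same point. These are the solvers covered by Steinwart et al. (2011, Theorem 6). By Lemmas 3 and 4 of that paper, their gain is at least

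$$\frac{\mathrm{gap}_C(\alpha)}{2n}\min\Big\{1,\frac{\mathrm{gap}_C(\alpha)}{nC^2}\Big\}. \tag{3}$$

### 2.2 Warm Starts

We consider grids in $[\lambda,2\lambda]$, traversed in increasing or decreasing order. The box size $C$ thus ranges over $[C_0,2C_0]$, where $C_0:=1/(4\lambda n)$. For the geometric grid

$$\Lambda_m:=\{2^{j/m}\lambda:\ j=0,\dots,m\},$$

consecutive box sizes differ by between $C_0/(2m)$ and $2C_0/m$. After a stop at $\alpha\in[0,C]^n$, a warm start supplies an initial point $\alpha'\in[0,C']^n$ for the next box size $C'$.

*W2: Recycling.* For $C'>C$, take $\alpha':=\alpha$.

*W3 & W5: Scaling.* For $C'>C$ and $C'<C$, respectively, take $\alpha':=(C'/C)\alpha$.

*W4: Partial Expansion.* For $C'>C$, replace the entries equal to $C$ by $C'$ and keep the others.

*W6: Partial Shrinking.* For $C'<C$, take $\alpha_i':=\min\{\alpha_i,C'\}$.

We call a warm start *local* if $\|\alpha'-\alpha\|_\infty\le|C'-C|$. All five rules are local, but a local warm start may also depend on the data and on the whole history of the run.

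## 3. Upper Bounds

We measure dual suboptimality by $\delta_C(\alpha):=(W_C^*-W(\alpha))/(nC)$. The following lemma is a variant of the second order estimate behind the $O(\varepsilon^{-1/2})$ bound of Giesen et al. (2012). It does not assume that $\delta_C(\alpha)$ is small, because the clipped criterion does not guarantee this.

**Lemma 1** *Let $C,C'\in[C_0,2C_0]$, let $\alpha\in[0,C]^n$ satisfy (1), and let $\alpha':=(C'/C)\alpha$. Then $\delta_{C'}(\alpha')\le3$ and*

$$\sqrt{\delta_{C'}(\alpha')+\varepsilon}\le\sqrt{\delta_C(\alpha)+\varepsilon}+3\,|C'-C|/C' .$$

**Proof** Write $\delta,\delta'$ for the two suboptimalities and $\tau:=|C'-C|/C'$. Let $a:=\alpha/C$, and let $C'a^*$ be optimal for $C'$. By (2) we have $\frac{C'}{2n}\|a\|_K^2\le2$, which together with $W^*_{C'}\le nC'$ gives $\delta'\le3$. The duality gap vanishes at the optimum, so $\frac{C'}{2n}\|a^*\|_K^2\le\frac12$. First order optimality gives $\frac{C'}{2n}\|a-a^*\|_K^2\le\delta'$. Since

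$$\frac{W(Cb)}{nC}=\frac{\langle e,b\rangle}{n}-\frac{C}{2n}\|b\|_K^2,\qquad b\in[0,1]^n,$$

we obtain

$$\delta'=\frac{W(Ca^*)-W(Ca)}{nC}+\frac{C'-C}{2n}\big(\|a\|_K^2-\|a^*\|_K^2\big)\le\delta+3\tau\sqrt{\delta'} .$$

Dividing $\delta'-\delta$ by $\sqrt{\delta'+\varepsilon}+\sqrt{\delta+\varepsilon}$ yields the assertion. ■

**Theorem 2** *Let $N:=\max\{2n,1/(\lambda\varepsilon)\}$, and let a greedy solver start at $\alpha=0$ and traverse an arbitrary finite grid in $[\lambda,2\lambda]$.*

*i) With W3 or W5 it performs at most $18N/\sqrt\varepsilon$ iterations in total, and $O(n\ln(2/\varepsilon)+1/(\lambda\varepsilon))$ at each grid point.*

*ii) With W2 it performs at most $2N/\varepsilon$ iterations in total.*

**Proof** Write $\delta:=\delta_C(\alpha)$. Whenever an iteration is performed, $\Gamma:=\mathrm{gap}_C(\alpha)/(nC)$ is at least $\max\{\delta,\varepsilon\}$. By (3), the iteration decreases $\delta$ by at least

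$$\min\Big\{\frac{\Gamma}{2n},\lambda\Gamma^2\Big\}\ge\frac{\Gamma}{N}\ge\frac{\delta+\varepsilon}{2N}. \tag{4}$$

Hence it decreases $\sqrt{\delta+\varepsilon}$ by at least $\sqrt\varepsilon/(4N)$. This square root is initially at most $\sqrt2$, and by Lemma 1 all scalings together increase it by at most $3$. This proves the first bound in *i)*.

At a fixed grid point, (4) shows that at most $1+4n+4/(2^j\lambda\varepsilon)$ iterations start with $\delta+\varepsilon\in[2^j\varepsilon,2^{j+1}\varepsilon)$. Summing over $1\le2^j\le4/\varepsilon$ gives the second bound.

Finally, W2 does not change $W$, which stays in $[0,2nC_0]$. By (4), each iteration increases $W$ by at least $nC_0\varepsilon/N$. ■

For $\lambda\le1/(16n)$ we have $n\ln(2/\varepsilon)=O(1/(\lambda\varepsilon))$. Scaling therefore needs $O(\mu/(\lambda\varepsilon))$ iterations on $\Lambda_m$.

## 4. A Lower Bound for All SMO Solvers and Local Warm Starts

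Our training set has two parts. The first, which we call the *clock*, makes one coefficient of the decision function oscillate with amplitude and period of order $1/M$ as $C$ varies. The second consists of many *valleys*, each with a nearly flat direction of length of order $C_0$. A weak coupling to the clock gives these directions a slope of order $\varepsilon$ with alternating sign. The slope is large enough for (1) to force a crossing after each change of sign, but small enough that a crossing takes $\Omega(C_0/\varepsilon)$ iterations. The valleys do not disturb the clock as long as $M$ is a small multiple of $\varepsilon^{-1/2}$ or less.

Slow motion along a nearly flat direction is a familiar effect, see, for example, the two-variable problem of Gladin and Ibodova (2026). The task here is to reverse the slope $M$ times, and to prevent every solver from making it steeper in between.

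### 4.1 The Training Set

Throughout this section we assume $\lambda\le1/(16n)$, that is, $C_0\ge4$, and $1000/c_0\le\mu\le n$, where $c_0>0$ is a small universal constant. We define

$$M:=\lfloor c_0\mu\rfloor,\qquad p:=10^{-5}/M,\qquad\zeta:=10^5\varepsilon/p .$$

Since $\varepsilon\le c_0^2/M^2$, the choice of $c_0$ makes the ratios $\varepsilon/p^2$, $\zeta/p$, $M/m$ and $M/n$ as small as we wish. We use this without further mention. In particular, $\Lambda_m$ has box sizes $t_kC_0$, $k=0,\dots,M$, with $|t_k-1-k/M|\le1/(10M)$. We call them *checkpoints*.

We first construct a matrix of the form

$$K^\circ_{il}=\kappa\langle v(i),v(l)\rangle+L_{il},$$

where $v(i)\in\mathbb R^2$ and $L$ is block diagonal.

*The Clock.* There are groups $G_1,\dots,G_M$ of $r$ pairs of samples each, and a group $G_{M+1}$ of $4r/p$ pairs. Here $r\geq 1$ is the largest integer for which the groups hold at most $n/2$ samples, so they hold at least $n/4$. We put $\kappa:=p/(2rC_0)$ and $p_j:=\kappa C_0|G_j|$, where $|G_j|$ counts samples. Then

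$$p_1=\dots=p_M=p,\qquad p_{M+1}=4,\qquad\sum_jp_j\le5,\qquad\kappa C_0n\le20 .$$

Let $s_j:=1+(j-\frac12)/M$ and $X_M:=1$. For $j=M,\dots,1$, define $\psi_j:=1/(s_jX_j)$ and $X_{j-1}:=X_j+p\psi_j$. Then $1\le X_j\le1+10^{-5}$ and $0.49\le\psi_j\le1$. The samples in $G_j$ get $v(i):=v_j$, where

$$v_j:=\big(\psi_j,\,(-1)^j/4\big)\quad(j\le M),\qquad v_{M+1}:=\big(1/4,\,(-1)^{M+1}p/32\big).$$

Note that $\|v_j\|\le2$ and $\langle v_j,v_l\rangle\ge1/16$ for all $j,l$. The block of $L$ for a pair in $G_j$ has diagonal entries $\gamma_j$ and off-diagonal entries $-\gamma_j$, where $\gamma_j:=1-\kappa\|v_j\|^2>0$.

*The Valleys.* There are $R:=\lfloor n/12\rfloor\ge n/13$ valleys, each consisting of two triples $A$ and $B$. We put $v(i):=(0,-\zeta)$ on $A$ and $v(i):=(0,\zeta)$ on $B$. The block of $L$ is $\gamma$ times the projection that subtracts from each triple its mean, plus the $6\times6$ matrix with all entries $2/(3C_0)$. Here $\gamma$ solves $2\gamma/3+2/(3C_0)+\kappa\zeta^2=1$, so $\gamma\ge1$.

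Each remaining sample gets $v(i):=0$ and the block $(1)$. Then $K^\circ$ is positive semidefinite with unit diagonal. We take $K:=(1-\nu)K^\circ+\nu I$, with $\nu\in(0,1)$ so small that the gradients for $K$ and $K^\circ$ differ by at most $\varepsilon/2$ in each entry on $[0,2C_0]^n$. For any labels, $y_iy_lK_{il}$ defines a normalized, strictly positive definite kernel on $X:=\{1,\dots,n\}$.

The solver runs on $K$, but *in the rest of this section $g$ and $S_C$ refer to $K^\circ$*. We only use the following two facts:

$$\text{at every stop, } S_C(\alpha)\le4\varepsilon nC_0; \tag{5}$$

$$\text{after an iteration, increased variables have } g_i\ge-\varepsilon\text{ and decreased ones have } g_i\le\varepsilon. \tag{6}$$

Let $b_j$ be the mean of $\alpha_i/C_0$ over $G_j$. We write

$$u:=\kappa\sum_i\alpha_iv(i)=\hat u+w,\qquad\hat u:=\sum_jp_jb_jv_j,$$

where the contribution $w$ of the valleys satisfies $\|w\|\le20\zeta$. We further put $h_j:=1-\langle v_j,u\rangle$ and define the *slope* $\eta:=\zeta u_2$. Since $|u_2|\le1$, we always have $|\eta|\le\zeta\le1/1000$. For a pair $\{i,l\}$ in $G_j$,

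$$g_i=h_j-\gamma_j(\alpha_i-\alpha_l). \tag{7}$$

In a valley with triple means $\bar\alpha_A$ and $\bar\alpha_B$,

$$g_i=1+\eta-\tfrac{2}{C_0}(\bar\alpha_A+\bar\alpha_B)-\gamma(\alpha_i-\bar\alpha_A),\qquad i\in A, \tag{8}$$

and the same holds on $B$ with $-\eta$ in place of $\eta$ and with $\alpha_i-\bar\alpha_B$ in the last term. We measure the position in a valley by $z_i:=\alpha_i$ on $A$ and $z_i:=C_0/2-\alpha_i$ on $B$.

### 4.2 The State at a Checkpoint

At checkpoint $k$, the groups $G_j$ with $j>k$ are meant to be at the upper bound and the others at zero. We therefore define $b_j^k:=t_k\mathbf 1_{\{j>k\}}$ and

$$u^k:=\sum_jp_jb_j^kv_j=t_k\big(X_k,\,(-1)^{k+1}p/8\big),\qquad h_j^k:=1-\langle v_j,u^k\rangle .$$

**Lemma 3** *We have $h_j^k>0$ for $j>k$ and $h_j^k<0$ for $j\le k$. Moreover, $h_{M+1}^k\ge1/4$, and $|h_j^k|\ge(1+|j-k|)/(20M)$ for $j\le M$.*

**Proof** Let $j\le M$. Since $|X_k/X_j-1|\le p|j-k|$, the number $h_j^k$ differs from $(s_j-t_k)/s_j$ by at most $2p(1+|j-k|)$. This quotient has the asserted sign and modulus at least $(1+|j-k|)/(10M)$. The case $j=M+1$ follows from $t_kX_k/4\le0.51$. ■

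The next lemma shows that the stopping criterion enforces this state despite the clipping.

**Lemma 4** *At the stop for checkpoint $k$ we have $D:=\sum_jp_j|b_j-b_j^k|\le p/100$. Moreover, in at least $2R/3$ valleys all six $z_i$ lie within $C_0/10$ of $0$ if $k$ is even, and within $C_0/10$ of $C_0/2$ if $k$ is odd.*

**Proof** We bound the contributions to $S_C=\sum_i(C[g_i]_0^2-\alpha_ig_i)$ from below, using that $t\mapsto[t]_0^2$ is subadditive. A sample outside the clock and the valleys has $g_i\le1$, so its contribution is nonnegative.

Consider a valley and assume $\eta\ge0$. In the other case we exchange $A$ and $B$. Let $s:=(\bar\alpha_A+\bar\alpha_B)/C_0$, let $h:=1+\eta-2s$ be the mean gradient on $A$, and let $V$ be the sum of the six squared deviations from the triple means. By (8), the valley contributes at least

$$3C_0\big([h]_0^{2/3}-sh\big)+6\eta\bar\alpha_B+V\ \ge\ C_0|h|+6\eta\bar\alpha_B+V\ \ge\ 0. \tag{9}$$

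Here we used that $s\ge1/2$ if $h<0$, that $s\le0.55$ if $0\le h\le2/3$, and that $s\le0.2$ and $h\le1.1$ otherwise.

By (7), $\kappa$ times the contribution of the clock is at least

$$Y:=\sum_jp_j\big(t_k[h_j]_0^1-b_jh_j\big),$$

so (5) gives $Y\le80\varepsilon$. Suppose that $h_j>1$ for some $j$. Then $\langle v_j,v_l\rangle\ge1/16$ implies $\sum_lp_lb_l=O(\zeta)$. Hence $h_l=1+O(\zeta)$ for all $l$, and $Y\ge4-O(\zeta)$, a contradiction. Thus all $h_j\le1$. This shows $Y\ge0$, and by Lemma 3,

$$Y\ge\sum_jp_j(b_j^k-b_j)h_j=\sum_jp_j|b_j^k-b_j|\,|h_j^k|+\langle u^k-\hat u,\,u^k-\hat u-w\rangle\ge\frac{D}{20M}-\frac{\|w\|^2}{4}.$$

Consequently $D\le20M(80\varepsilon+100\zeta^2)\le p/100$. It follows that $\|u-u^k\|\le2D+20\zeta\le p/16$, and therefore

$$(-1)^{k+1}\eta\ge\zeta p/16=6250\,\varepsilon .$$

Since the clock, each valley and each remaining sample contribute nonnegatively, (5) shows that at least $2R/3$ valleys contribute at most $156\varepsilon C_0$ each. For such a valley and odd $k$, (9) gives $\bar\alpha_B\le C_0/200$, $|h|\le156\varepsilon$ and $\sqrt V\le C_0/100$. The first two bounds imply $|\bar\alpha_A-C_0/2|\le C_0/100$, and the assertion follows. For even $k$ the roles of $A$ and $B$ are exchanged. ■

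### 4.3 The Motion Between Checkpoints

A solver might try to displace the clock in order to tilt the valleys more strongly. The following lemma rules this out.

**Lemma 5** *For every SMO solver with local warm starts, $|\eta|=O(\varepsilon)$ at all times between the stop at checkpoint $k$ and the stop at the next checkpoint visited.*

**Proof** Call $G_j$ *far* if $|j-k|\ge3000$ or $j=M+1$. By Lemma 3, far groups have $|h_j^k|\ge150/M$. For the current $C$, define the deviation of a pair in $G_j$ as the larger of its two values $|\alpha_i-C\mathbf 1_{\{j>k\}}|$. Let $\Delta$ be $2\kappa$ times the sum of the deviations of all pairs in far groups.

Initially $\Delta\le2D\le1/M$. During the period considered, $C$ varies monotonically by at most $2C_0/M$. A local warm start increases each deviation by at most $2|C'-C|$, so all warm starts together increase $\Delta$ by at most $20/M$.

We show by induction that no iteration increases the deviation of a pair in a far group. If this has been true so far, then $\Delta\le21/M$. Accounting for the far groups, the at most $6000$ other groups, and the change of $C$, we get

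$$\|u-u^k\|\le\|w\|+2\Big(\frac{21}M+6000\cdot2p+\frac{10}M\Big)\le\frac{63}M. \tag{10}$$

The next iteration changes $u$ by at most $8\kappa C_0\le1/M$, so after it $|h_j-h_j^k|\le128/M$ for all $j$. In a far group with $j>k$, the smaller variable of a pair then has $g_i\ge h_j>\varepsilon$ by (7). By (6) it has not been decreased, and so the deviation has not increased. In a far group with $j\le k$, the larger variable has $g_i\le h_j<-\varepsilon$ and has not been increased. This completes the induction.

Hence (10) holds throughout, and $|\eta|\le\zeta(p/4+63/M)=O(\varepsilon)$. ■

We can now prove the main result.

**Theorem 6** *There is a universal constant $c>0$ with the following property. Let $\lambda\le1/(16n)$, and let $\mu=\min\{m,\varepsilon^{-1/2}\}$ satisfy $1/c\le\mu\le n$. Then there are a normalized, strictly positive definite kernel and a training set of size $n$ on which every SMO solver with local warm starts needs at least*

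$$\frac{c\,\mu}{\lambda\varepsilon}$$

*iterations to traverse $\Lambda_m$, in either direction and from any feasible initial point.*

**Proof** We use the training set above. Consider a passage from the stop at an even checkpoint to the stop at the next checkpoint visited. By Lemma 4, there are at least $R/3$ valleys in which $\max_iz_i$ rises from at most $C_0/10$ to at least $4C_0/10$. In each of them the warm starts account for at most $2C_0/M$ of the rise, so the iterations account for at least $C_0/5$.

Write $\tilde g_i:=g_i$ on $A$ and $\tilde g_i:=-g_i$ on $B$. Let $\bar z$ be the mean of $z$ over the triple containing $i$, and $\bar z'$ its mean over the other triple. Then (8) becomes

$$\tilde g_i=\eta-\Big(\gamma-\frac2{C_0}\Big)(z_i-\bar z)-\frac2{C_0}(z_i-\bar z'),$$

where $\gamma-2/C_0\ge1/2$. Suppose that an iteration increases the maximum of $z$ in this valley, and let $i$ attain the new maximum. Then $z_i$ has increased, so $\tilde g_i\ge-\varepsilon$ by (6). Since $z_i\ge\bar z'$, we get $z_i-\bar z\le2(|\eta|+\varepsilon)$. The triple of $i$ contains an index $l$ outside the working set, and $z_i-z_l\le3(z_i-\bar z)$. The maximum has therefore increased by at most $6(|\eta|+\varepsilon)$, which is $O(\varepsilon)$ by Lemma 5.

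An iteration touches at most two valleys, so the passage takes $\Omega(RC_0/\varepsilon)=\Omega(1/(\lambda\varepsilon))$ iterations. There are at least $\lfloor M/2\rfloor$ such passages. ■

The theorem applies even if the solver is given the exact solution at the first grid point. Moreover, the proof only uses that the returned vectors satisfy (1). It thus also covers solvers that stop later, for example by the unclipped duality gap.

## 5. Warm Starts Without Scaling

By Theorems 2 and 6, scaling is optimal in the worst case. We now show that W2, W4 and W6 do not satisfy the bound on the total in Theorem 2 *i)*.

### 5.1 Recycling the Old Solution

After W2, every bounded support vector lies slightly below its bound. Repairing this gives a gain that is linear in the distance, whereas the gain of an unbounded support vector is quadratic. In the following example, the solver therefore repeats many tiny repairs before it addresses the main part of the gap.

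**Theorem 7** *There is a universal constant $c>0$ with the following property. Let $\varepsilon\le c$ and $m\ge\varepsilon^{-2}$, let $n\ge1/\varepsilon$ be divisible by three, and let $\lambda=1/(16n)$. Then there are a training set of size $n$ in $\mathbb R$ and a Gaussian kernel for which the 1D-SVM with W2, started at $\alpha=0$, performs at least $c/(\lambda\varepsilon^2)$ iterations on $\Lambda_m$.*

**Proof** At each of the *sites* $1,\dots,n/3$ we place three samples with labels $1,1,-1$. We use the kernel $\exp(-\sigma^2|x-x'|^2)$.

It suffices to treat the limit matrix for $\sigma\to\infty$, provided that we allow the solver either to stop or to continue when (1) holds with equality. Indeed, suppose that for arbitrarily large $\sigma$ some run is shorter than asserted. Along a subsequence, these runs use the same indices and stop at the same times. By continuity they converge to an equally short run for the limit matrix.

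In the limit, the sites are orthogonal. We have $C\in[4,8]$, and consecutive values of $C$ differ by at most $8\varepsilon^2\le\varepsilon$. At a site, let $\alpha_+$ be the sum of the variables of the two positive samples and $\alpha_-$ the variable of the negative one. We put

$$q:=1-\alpha_++\alpha_-,\qquad\ell:=C-\alpha_-,\qquad d:=q+\ell=C+1-\alpha_+ .$$

The positive samples have gradient $q$ and the negative one has gradient $2-q$. By induction, $q\in[0,2]$ at all times and no variable ever decreases. The site contributes

$$s=q(2C-\alpha_+)+(2-q)\ell=2d+(C-3)q+q^2 \tag{11}$$

to $S_C$, and (1) says that the mean $\bar s$ over all sites is at most $3\varepsilon C$.

We call an update positive or negative according to the label of its sample. At each site, one positive sample has distance at least $3/2$ from $C$, so its update gains at least $q^2/4$. The negative update gains at least $\frac12(2-q)\min\{\ell,2-q\}$. For small $\varepsilon$ we conclude:

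$$\text{if the maximal gain is }O(\varepsilon^2),\text{ then }q=O(\varepsilon)\text{ and }\ell=O(\varepsilon^2)\text{ at all sites.} \tag{12}$$

By (11), at each stop at least two thirds of the sites have $d\le36\varepsilon$. Consider two stops whose box sizes differ by an amount in $(36\varepsilon,37\varepsilon]$. Some site has $d\le36\varepsilon$ at both, so it received a positive update in between. At that moment it had $q\le d\le73\varepsilon$, and the gain was at most $q^2/2$. By (12), all sites then had $d=O(\varepsilon)$. Since $d$ grows no faster than $C$, it follows that $d=O(\varepsilon)$ at all sites whenever $C\ge5$. Using (12) again, we find a universal $c_1$ such that $\ell\le c_1\varepsilon^2$ at all sites whenever a positive update is made with $C\ge5$. The argument also shows that a positive update occurs for some $C\in[5,6]$.

Now consider a positive update at box size $C'\ge5$. Just before it, $\bar s\ge3\varepsilon C'$, and it decreases $\bar s$ by $O(\varepsilon/n)=O(\varepsilon^2)$. Until the next positive update, no $q$ decreases and every $d$ increases by $C-C'$. By (11),

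$$\bar s-3\varepsilon C\ge(2-3\varepsilon)(C-C')-O(\varepsilon^2).$$

The solver must stop at every grid point, so the next positive update occurs before $C$ has increased by more than $O(\varepsilon^2)$, unless the grid ends first.

We can therefore select $\Omega(\varepsilon^{-2})$ positive updates with box sizes in $[5,8]$ that are more than $c_1\varepsilon^2$ apart. Between any two of them, each of the $n/3$ sites receives a negative update, since otherwise it would have $\ell>c_1\varepsilon^2$ at the later one. This gives $\Omega(n/\varepsilon^2)$ iterations. ■

Theorem 2 *ii)* shows that this order cannot be increased.

### 5.2 Partially Expanding or Shrinking the Old Solution

W4 and W6 destroy the cancellation between bounded and unbounded support vectors. The perturbation is small in $\ell_1$, but a greedy solver need not undo it by the shortest route. We first isolate this effect. The quadratic below uses the exponential growth known from triangular matrices such as that of Kahan (1966). A related growth of coefficients occurs in slow examples for greedy approximation, see Livshitz and Temlyakov (2003).

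Let $\rho:=10^{-4}$ and $J\ge1$. For $\beta=(\beta_0,\dots,\beta_J)$ we define $\Sigma_k:=\beta_0+\dots+\beta_k$ and

$$r_k:=\Sigma_{k-1}-20\beta_k=21\Sigma_{k-1}-20\Sigma_k\quad(1\le k\le J),\qquad r_{J+1}:=\Sigma_J .$$

Let $E_k:=\frac12\sum_{j=1}^k\rho^jr_j^2$, and let $Q$ be the symmetric matrix with $E_{J+1}=\frac12\langle\beta,Q\beta\rangle$. Its entries have modulus at most $1$. Since $\Sigma_{k-1}$ is a convex combination of $\Sigma_k$ and $r_k$, we have $|\Sigma_k|\le\max_j|r_j|$ for all $k$, and hence

$$\|\beta\|_\infty^2\le4\rho^{-J-1}\langle\beta,Q\beta\rangle. \tag{13}$$

We write $v:=\|Q\beta\|_\infty$. A path made of finitely many axis-parallel segments is *steep* if, whenever $\beta_j$ moves, it moves against the sign of $(Q\beta)_j$ and $|(Q\beta)_j|\ge v/4$.

**Lemma 8** *Consider a steep path that starts at a point with $B:=|\beta_0|>0$ and $21\sum_{j\ge1}|\beta_j|\le B$, and ends at a point with $v\le\rho^{J+1}B$. Then its length is at least $(1.04^J-2)B$.*

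**Proof** By symmetry, assume that initially $\beta_0=B$. For $T_j:=\sum_{k>j}\rho^kr_k$ we have $(Q\beta)_0=T_0$ and

$$(Q\beta)_j=T_j-20\rho^jr_j=21T_j-20T_{j-1},\qquad1\le j\le J.$$

Induction gives $|T_j|\le v$, and then $\rho^j|r_j|\le v/10$ for $1\le j\le J$. For $H_k:=(2\rho^{-k}E_k)^{1/2}$, summing a geometric series yields

$$|r_k|\le H_k\le\frac{v}{9\rho^k},\qquad1\le k\le J. \tag{14}$$

Put $Z:=|\Sigma_J|+B$. Let $\tau_0$ be the initial time, and for $1\le k\le J$ let $\tau_k$ be the first time at which $v\le160\rho^{k+1}Z$. These times exist and are nondecreasing in $k$.

As long as the coordinates $j>k$ have not moved, we have $|r_j|\le Z$ for all $j>k$. Before $\tau_k$ this implies $|T_k|\le v/80$ and $|(Q\beta)_j|\le21\rho^{k+1}Z<v/4$ for $j>k$. By steepness, these coordinates therefore do not move up to time $\tau_k$.

Now let $0\le k<J$ and consider the times between $\tau_k$ and $\tau_{k+1}$. There $|T_k|\le v/10+v/80<v/8$. For $j\le k$ we have $\partial_jE_k=(Q\beta)_j-T_k$, so a move of $\beta_j$ decreases $E_k$ at rate at least $v/8$ per unit length. For $k=0$ this is impossible, since $E_0=0$. For $k\ge1$, (14) shows that such a move decreases $H_k$ at rate at least $1$, while other moves leave $H_k$ unchanged. In both cases $\Sigma_k$ changes by at most $H_k(\tau_k)\le18\rho Z(\tau_k)$.

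Let $A_k:=\Sigma_k(\tau_k)$, so that $A_0=B$ and $Z(\tau_k)\le|A_k|+2B$. The identity $20\Sigma_{k+1}=21\Sigma_k-r_{k+1}$ at time $\tau_{k+1}$, together with (14), gives

$$20A_{k+1}\ge21\big(A_k-18\rho(|A_k|+2B)\big)-18\rho\big(|A_{k+1}|+2B\big).$$

If $A_k\ge B$, this implies $A_{k+1}\ge1.04A_k$. Hence $\Sigma_J$ rises from at most $2B$ to at least $1.04^JB$. ■

We now arrange for W4 and W6 to trigger this detour at every grid point.

**Theorem 9** *There is a universal constant $c>0$ with the following property. Let $n$ be sufficiently large, $\varepsilon\le10^{-3}$, $\lambda=4/n$ and $m=\lceil n^{1/5}\rceil$. Then there is a training set of size $n$ in $\mathbb R^n$ for which the 1D-SVM with kernel $\exp(-\|x-x'\|_2^2)$ and warm start W4 or W6, started at $\alpha=0$, performs at least $n^{1+c}$ iterations on $\Lambda_m$.*

For fixed $\varepsilon$, Theorem 2 shows that W2, W3 and W5 need only $O(n)$ iterations on the same problem.

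**Proof** Here $C\in[1/16,1/8]$. We choose $J$ with $\rho^{J+1}=\Theta(n^{-0.02})$ and put $\chi:=n^{-0.1}$.

*The training set.* We use clusters $0,1,\dots,J$ and an extra cluster $*$. Each cluster other than $0$ has $n^{0.9}/2+O(1)$ samples of each label. Cluster $0$ has the remaining $n_0=n-o(n)$ samples, exactly one third of which are negative.

Choose vectors $\phi_0,\dots,\phi_J$ with Gram matrix $Q$, and let $\phi_*:=0$. Put $b_j:=b:=10^{-3}$ for $0\le j\le J$ and $b_*:=1/2$. Sample $i$ of cluster $j$ is placed at $x_i:=(\sqrt{\chi/2}\,\phi_j,\,s_je_i)$, where the $e_i$ are orthonormal and $s_j>0$ is determined by $\exp(-\|x_i\|^2)=b_j$. These points span a space of dimension at most $n$.

Distinct samples in clusters $j$ and $l$ have kernel value $P_{jl}:=b_jb_l\exp(\chi\langle\phi_j,\phi_l\rangle)$. Let $\beta_j$ be the sum of $y_i\alpha_i$ over cluster $j$, and let $\beta:=(\beta_0,\dots,\beta_J)$, which omits $\beta_*$. For $i$ in cluster $j$ we have

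$$g_i=1-y_iF_j-d_j\alpha_i,\qquad F_j:=\sum_lP_{jl}\beta_l,\qquad d_j:=1-P_{jj}\in[3/4,1],$$

where the sum runs over all clusters. Expanding the exponential gives

$$F_j=2bF_*+b^2\chi\big((Q\beta)_j+O(\chi\|\beta\|_1)\big),\qquad0\le j\le J. \tag{15}$$

All terms in the expansion of $P$ are positive semidefinite by the Schur product theorem. Therefore

$$\|\alpha\|_K^2\ge\Big(\sum_lb_l\beta_l\Big)^2+b^2\chi\langle\beta,Q\beta\rangle+d_0\sum_{i\in\text{cluster }0}\alpha_i^2. \tag{16}$$

By (13) and $J=O(\ln n)$, this implies $\|\beta\|_1+|\beta_*|=O(n^{0.07}\|\alpha\|_K)$.

At a stop, $\|\alpha\|_K=O(\sqrt n)$ by (2). A warm start adds at most $n|C'-C|=O(n^{0.8})$ to this norm. Since iterations increase $W$, the norm then remains $O(n^{0.8})$. Thus

$$\|\beta\|_1+|\beta_*|\ \text{ is }\ O(n^{0.57})\text{ at each stop and }O(n^{0.87})\text{ at all times.} \tag{17}$$

In particular, each $\beta_j$ is always negligible compared to the size of its cluster. Averaging over a cluster shows that, in either direction, some single variable can move $\beta_j$ by $0.3C$. Likewise, some positive sample of cluster $0$ always has $\alpha_i\le0.6C$.

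*The negative samples of cluster $0$ stay in $\{0,C\}$.* This holds initially and is preserved by W4 and W6. Suppose that an update moved such a variable into $(0,C)$. Before the update we would have $|g_i|<C$, so the gain would be less than $C^2/2$ and $F_0\le2C-1$. All positive samples of cluster $0$ would then have gradient at least $2-3C\ge1$. One of them would offer a gain of at least $C/5>C^2/2$, a contradiction.

*Each warm start displaces $\beta_0$.* Consider a stop. On cluster $0$, let $\alpha_i^\circ:=C$ for negative samples and $\alpha_i^\circ:=C/2$ for positive ones, so that $\sum y_i\alpha_i^\circ=0$. Distinguishing the cases $y_iF_0\le1$ and $y_iF_0>1$, we see that

$$[g_i]_0^2\ge1-y_i[F_0]_{-1}^1-d_0\alpha_i .$$

We multiply by $\alpha_i^\circ\le C$ and use (16). With sums over cluster $0$, this gives

$$S_C(\alpha)+o(n)\ge\sum(\alpha_i^\circ-\alpha_i)(1-d_0\alpha_i)=d_0\sum(\alpha_i^\circ-\alpha_i)^2+\sum(\alpha_i^\circ-\alpha_i)(1-d_0\alpha_i^\circ).$$

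Let $U\ge0$ be the sum of $C-\alpha_i$ over the negative samples of cluster $0$. The last sum above equals $(1-d_0C)U+(1-d_0C/2)(U-\beta_0)$, which is at least $-|\beta_0|$. By (1) and (17),

$$\tfrac34\sum(\alpha_i^\circ-\alpha_i)^2\le\varepsilon nC+o(n).$$

So all but at most $n/10$ samples of cluster $0$ satisfy $|\alpha_i-\alpha_i^\circ|<0.49C$. Among these, the negative ones equal $C$ and are shifted by $C'-C$ in the warm start, while the positive ones are unchanged. Every other variable is shifted by a multiple of $C'-C$ with factor in $[0,1]$. Hence $\beta_0$ changes by at least $(n_0/3-n/10)|C'-C|$. By (17), after the warm start we have

$$B:=|\beta_0|=\Theta(n^{0.8}),\qquad\sum_{j=1}^J|\beta_j|=O(n^{0.7}\ln n).$$

*The solver then follows a steep path.* Consider an iteration at the new grid point that starts with $v\ge\rho^{J+1}B=\Theta(n^{0.78})$. By (17), $\chi\|\beta\|_1=o(v)$. Let $\Phi$ be the maximum of $|F_j|$ over all clusters. Then (15) gives $b^2\chi v\le1.01\Phi$, and in particular $\Phi\to\infty$ as $n\to\infty$.

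Changing one variable so that $\beta_j$ moves by $\theta$ changes $W$ by $-\theta F_j+O(1)$. The maximal gain is thus at least $0.3C\Phi-O(1)$. The chosen update therefore takes place in a cluster with $|F_j|\ge0.29\Phi$, and it moves $\beta_j$ against the sign of $F_j$. If $j=*$, then $\beta$ does not move. Otherwise, (15) shows that $(Q\beta)_j$ has the sign of $F_j$ and modulus at least $0.27v$. The update changes the entries of $Q\beta$ by at most $1$, so the whole segment is steep.

At the next stop, $v\le\|\beta\|_1=O(n^{0.57})$. Lemma 8 thus applies to the path of $\beta$ up to the first time at which $v\le\rho^{J+1}B$. Each iteration contributes length at most $1$, and there are $m$ warm starts. The total number of iterations is therefore $\Omega(m\,n^{0.8}\,1.04^J)=\Omega(n\,1.04^J)$. Since $J=0.02\ln n/\ln10^4+O(1)$, the assertion follows with $c=8\cdot10^{-5}$. ■

This exponent is very small, and we have not tried to optimize it. The point of Theorem 9 is that W4 and W6 satisfy no grid-independent bound of the form $f(\varepsilon)(n+1/\lambda)$, whatever the function $f$.

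## 6. Conclusions

We have analyzed the total cost of warm-started training for SVMs without offset. Under the assumptions of the respective theorems, the findings are as follows:

- **Working set selection.** No choice of working sets of size at most two, combined with any local warm start, improves on the order $\min\{m,\varepsilon^{-1/2}\}/(\lambda\varepsilon)$ in the worst case. The 1D-SVM with scaling already attains it.
- **Stopping criterion.** The upper bound only uses the size of the ordinary duality gap, and the lower bound holds for the clipped one. Clipping therefore does not change this order.
- **Warm start initializations.** Among W2 to W6, only scaling guarantees $O(N/\sqrt\varepsilon)$ iterations for all greedy solvers and all grids in $[\lambda,2\lambda]$.

These are worst-case statements with large constants. They do not conflict with the experiments of Steinwart et al. (2011), which used ten values of $\lambda$ and a two-coordinate solver. They also do not cover methods with momentum or over-relaxation.

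Several questions remain open: *a)* Does Theorem 6 hold for Gaussian kernels, or for $\lambda$ much larger than $1/n$? *b)* What is the exact worst-case exponent for W4 and W6? *c)* Do Theorems 7 and 9 extend to the two-coordinate selection strategies used in practice?
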